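\documentclass[12pt]{article}

\usepackage{fullpage}
\usepackage{amsfonts,amsmath,amsthm}

\title{Class-Independent MAP- and MLE-Based Teaching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\VCD}{\mathrm{VCdim}}
\newcommand{\agr}{\mathrm{agr}}
\newcommand{\sm}{\setminus}
\newcommand{\ol}{\overline}
\newcommand{\seq}{\subseteq}
\newcommand{\ve}{\varepsilon}
\newcommand{\cS}{{\mathcal S}}
\newcommand{\cB}{{\mathcal B}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\F}{{\mathbb F}}
\DeclareMathOperator{\MAPTD}{MAP\mbox{-}TD}
\DeclareMathOperator{\MLETD}{MLE\mbox{-}TD}

\begin{document}

\maketitle

\begin{abstract}
Consider a learner who infers a concept from labeled examples by maximum
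likelihood, and a teacher who selects these examples. Simon and
Telle~\cite{ST2024} showed that every concept class of VC-dimension $d$ can
be taught with $d$ examples if the likelihoods of the learner are designed
for this particular class. But likelihoods which express facts about a concept
should not depend on the other concepts under consideration. We therefore
ask what can be achieved when the parameters of the learner are fixed first
and the class is chosen afterwards. First, we show that every finite domain
admits a \emph{single} MLE-learner to whom \emph{every} class of
VC-dimension $d$ can be taught with $O(d)$ examples, for all $d$ and in all
four sampling modes. The teacher does not even have to know the class. Second,
we determine the price of class-independence up to an additive constant: on
domains that are large in terms of $d$, this learner needs at most $2d+3$
examples, whereas every class-independent MAP-learner needs $2d$ examples
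on some class. Two further lower bounds delimit these results. No
class-independent learner is within a constant factor of the optimum on each
individual class. And if the teacher is replaced by independent sampling,
then $\Omega(\log\log n)$ examples are needed on a domain of size $n$,
already for VC-dimension~$1$.
\end{abstract}

\section{Introduction} \label{sec:introduction}

In \emph{machine teaching}, a teacher who knows a target concept $c$ from a
class $C$ selects a few labeled examples from which a learner recovers $c$.
A recurring question is under which restrictions on the two parties $O(d)$
examples suffice, where $d$ is the VC-dimension of $C$. Under the
collusion-avoidance condition of Goldman and Mathias~\cite{GM1996}, the
best possible model is no-clash teaching~\cite{KSZ2019}. Its worst-case
complexity is now known to be $\Theta(d^2)$, by the upper bound
in~\cite{HWLW2017} and the recent lower bounds in~\cite{HS2026,BCIM2026}.

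The probabilistic model of Ferri, Hern\'andez-Orallo and Telle~\cite{FHT2022},
as extended by Simon and Telle~\cite{ST2024}, does without this condition.
Its learners have priors $P(c)$ and likelihoods $P(z|c)$, and they return the
concept of maximum a-posteriori probability (MAP) or of maximum likelihood
(MLE). Simon and Telle characterize the teaching dimension of an optimally
parameterized learner by saturating matchings; see also~\cite{ST2025}. Using a
result from~\cite{MSSZ2022}, they conclude that $d$ examples suffice.

The model is justified in~\cite{FHT2022,ST2024} on the grounds that the
parameters may represent facts about the world. The learner behind the bound
$d$ is not of this kind. It is obtained by matching the concepts of $C$ to
samples and by writing this matching into the likelihoods, so that the way in
which $c$ generates observations depends on all the other members of $C$.
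Simon and Telle close their paper by asking for natural parameterizations, and
whether these force the teacher to present illustrative examples.

In this paper we study a condition which parameters should meet if they are to
describe the concepts themselves: $P(z|c)$ is determined by $z$ and $c$, and
the priors depend on $C$ only through normalization. We call such learners
\emph{class-independent}. The obvious candidate, the MLE-learner with uniform
likelihoods, needs $n$ examples on a class of VC-dimension $1$ over a domain
of size $n$~\cite{ST2024}. We are not aware of any earlier class-independent
learner whose teaching dimension is bounded by a function of the VC-dimension.
We obtain the following results:
\begin{enumerate}
\item
On every finite domain there is one MLE-learner to whom every class $C$ can be
taught with $O(\VCD(C))$ examples, in each of the four sampling modes. A
randomized teacher who knows only the target and a bound $d$ on the
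VC-dimension succeeds with probability $1-\delta$ using $O(d+\log(1/\delta))$
examples. The learner has a description of $O(n^2)$ bits. These results are
proved in Section~\ref{sec:upper}.
\item
Class-independence costs a factor of $2$, up to at most three examples. If $n$
is large in terms of $d$, and $C$ ranges over the classes of VC-dimension at
most $d$, then in each sampling mode
\begin{equation} \label{eq:minmax}
\max_C \min_L \MAPTD_L(C) = d \quad\mbox{and}\quad
2d \le \min_L \max_C \MAPTD_L(C) \le 2d+3 \enspace .
\end{equation}
The upper bound is attained by the learner from the first item. The lower
bound is proved in Section~\ref{subsec:factor-two}.
\item
Two natural strengthenings of the first result are false.
\begin{enumerate}
\item
The VC-dimension cannot be replaced by the saturating matching number. Each
class-independent learner needs $\Omega(\log n/\log\log n)$ examples on some
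class for which a tailored learner needs one
(Section~\ref{subsec:class-by-class}).
\item
The teacher cannot be replaced by independent sampling. Whatever the
likelihoods are, some class of VC-dimension $1$ then requires
$\Omega(\log\log n)$ examples (Section~\ref{subsec:iid}).
\end{enumerate}
\end{enumerate}

Our teacher identifies the target by a few values of a fingerprint.
Fingerprinting is a standard tool, and a factor of $2$ is known to be the price
of not knowing the set of alternatives in language compression~\cite{BLM2000}
and in source coding with uncertain priors~\cite{JKKS2011,BJ2019}. Two
obstacles are specific to our setting. The first is that an MLE-learner cannot
run a decoding procedure: it essentially adds up one number per example. We
use the equality case of Young's inequality to show that two examples can
nevertheless convey a value of a fingerprint, provided that the fingerprint is
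a \emph{monotone} function. The second obstacle is that the usual union bound
over the $n^{O(d)}$ members of $C$ cannot work, as result 3(a) shows. We use
instead that a class of small VC-dimension can be traversed in short steps, an
idea that goes back to the spanning paths of Chazelle and Welzl~\cite{CW1989}.

Teachers who do not know the class were studied by Dasgupta et
al.~\cite{DHPZ2019}. Their learners return an arbitrary consistent concept,
and their teacher has to interact with the learner in order to get by with few
examples. Our teacher needs no interaction.

\section{Definitions and Notations} \label{sec:definitions}

We begin with some notation and with a known result on packings. The teaching
model is recalled in Section~\ref{subsec:model}, and class-independence is
defined in Section~\ref{subsec:independence}.

\paragraph{Concepts and Distances.}
The domain is $X=\{1,\ldots,n\}$, and $2^X$ is the set of all \emph{concepts}
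$c:X \to \{0,1\}$. A \emph{class} is a set $C \seq 2^X$ with $|C| \ge 2$. It
\emph{shatters} $Y \seq X$ if it realizes all $2^{|Y|}$ labelings of $Y$. The
largest size of a shattered set is $\VCD(C) \ge 1$. We write $\Delta(c,c')$ for
the fraction of instances on which $c$ and $c'$ differ. Logarithms are binary
and $H$ is the binary entropy function. For $\rho \le 1/2$, at most
$2^{H(\rho)N}$ binary strings of length $N$ have weight at most $\rho N$.

\paragraph{Packings.}
We will use the following theorem of Haussler.

\begin{theorem}[\cite{H1995}] \label{th:haussler}
Let $\VCD(C) \le d$ and $\rho \in \{1/n,2/n,\ldots,1\}$. A subset of $C$ whose
members have pairwise distance at least $\rho$ has size at most
$e(d+1)(2e/\rho)^d \le (30/\rho)^d$.
\end{theorem}

\subsection{Learners and Teachers} \label{subsec:model}

We describe the model of~\cite{ST2024} for observations that are labeled
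examples. A \emph{MAP-learner} $L$ for $C$ consists of priors $P(c)>0$ and, for
each $c \in C$, a distribution $p_c$ on $X$. The example $(x,c(x))$ has the
$c$-conditional likelihood $p_c(x)$, and the example with the opposite label
has likelihood $0$. If the priors are uniform, $L$ is an \emph{MLE-learner}.

By a \emph{sample} we mean a sequence $S=(x_1,\ldots,x_s)$ of instances. It is
always presented with the labels of the target. The learner interprets it in
one of four \emph{sampling modes}
$(\alpha,\beta) \in \{O,\ol{O}\} \times \{R,\ol{R}\}$: ordered or unordered,
with or without replacement. In the ordered modes,
\begin{equation} \label{eq:modes}
P^{O,R}(S|p) = \prod_{i=1}^s p(x_i) \quad\mbox{and}\quad
P^{O,\ol{R}}(S|p) = \prod_{i=1}^s \frac{p(x_i)}{1-p(x_1)-\ldots-p(x_{i-1})}
\enspace .
\end{equation}
In the unordered modes, these expressions are summed over the distinct
rearrangements of $S$. If $\beta=\ol{R}$, then samples are repetition-free, and
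we set $P^{\alpha,\beta}(S|p)=0$ when $s$ exceeds the size of the support of
$p$. The \emph{score} of $c$ on $S$ is
\[ \sigma(S,c) = P(c) \cdot P^{\alpha,\beta}(S|p_c) \enspace . \]

\begin{definition}[Spoiling and Teaching]
Let $c$ be the target. A concept $c' \neq c$ \emph{spoils} $S$ if it agrees
with $c$ on $S$ and $\sigma(S,c') \ge \sigma(S,c)$. The sample $S$
\emph{teaches $c$ within $C$} if $\sigma(S,c)>0$ and no member of $C$ spoils
$S$. If $\beta=\ol{R}$, it is required in addition that each $p_{c'}$ with
$c' \in C$ has a support of size at least $|S|$.
\end{definition}

Thus $S$ teaches $c$ if $c$ is the unique concept of maximum a-posteriori
probability. The least $k$ such that each $c \in C$ is taught by a sample of
length at most $k$ is denoted by $\MAPTD_L^{\alpha,\beta}(C)$, with the value
$\infty$ if there is no such $k$. Its minimum over all MAP-learners
(resp.~MLE-learners) for $C$ is $\MAPTD^{\alpha,\beta}(C)$
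(resp.~$\MLETD^{\alpha,\beta}(C)$). It is shown in~\cite{ST2024} that
\begin{equation} \label{eq:tailored}
\MAPTD^{\alpha,\beta}(C) \le \MLETD^{\alpha,\beta}(C) \le \VCD(C) \enspace .
\end{equation}

\subsection{Class-Independent Learners} \label{subsec:independence}

\begin{definition}[Class-Independent Learner]
A \emph{class-independent learner} on $X$ is a MAP-learner $L$ for $2^X$.
Given a class $C$, it keeps the distributions $p_c$ with $c \in C$ and
renormalizes the priors. We write $\MAPTD_L^{\alpha,\beta}(C)$ for the teaching
dimension of the resulting learner for $C$.\footnote{This learner is the
restriction $L_{\downarrow C}$ from~\cite{ST2024}.}
\end{definition}

A class-independent learner who treats all instances alike cannot be taught
efficiently:

\begin{example}
Suppose that the parameters of $L$ are invariant under all permutations of $X$.
Choose $\lfloor n/2 \rfloor$ disjoint pairs of instances and a concept $c$ that
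assigns both labels within each pair. Let $C$ consist of $c$ and of the
concepts obtained by exchanging the labels in one pair. Then $\VCD(C)=1$. A
sample that misses a pair is spoiled by the corresponding concept. Hence
$\MAPTD_L^{\alpha,\beta}(C) \ge \lfloor n/2 \rfloor$.
\end{example}

\section{Monotone Fingerprints} \label{sec:fingerprints}

In Section~\ref{subsec:construction}, we assign a strictly increasing function
$h_c$ to every $c \in 2^X$. In Section~\ref{subsec:few}, we show that a class
of small VC-dimension contains only few concepts whose fingerprint resembles
that of the target. Throughout, $n$ is assumed to exceed a sufficiently large
absolute constant.

\subsection{The Construction} \label{subsec:construction}

For $j \ge 1$, we define the following numbers, none of which depends on $n$:
\[
b_j = j^2 2^j\ ,\quad \ell_j = b_1 \cdots b_j = (j!)^2\, 2^{j(j+1)/2}\ ,\quad
\ve_j = 2^{2-j(j-1)/2}\ ,\quad \gamma_j = \frac{1}{2^{j+3}\ell_j} \enspace .
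\]
Let $t_j=6/\gamma_j$, and let $\rho_j,\rho_* \in (0,1/2)$ be given by
$H(\rho_j)=\gamma_j/2$ and $H(\rho_*)=1/256$. Since
$\log H(\rho) \sim \log\rho$ for $\rho \to 0$, we have
\begin{equation} \label{eq:asymptotics}
\log(1/\ve_j) \sim \log(1/\rho_j) \sim j^2/2 \qquad (j \to \infty) \enspace .
\end{equation}
Let $J$ be the largest number with $2^J\ell_J \le n$. Let $m$ be the largest
multiple of $\ell_J$ with $m \le (n-2)/12$. Because $\ell_J=o(n)$, we have
$m \ge n/16$. Set $I=\{0,\ldots,m-1\}$.

For $1 \le j \le J$, we cut $I$ into intervals of length $\ell_j$, called the
\emph{segments of level $j$}. Each concept $c$ will assign a \emph{shift} from
$\{0,\ldots,2^j-1\}$ to each segment of level $j$. The shifts determine $h_c$
as follows. Write $i \in I$ in mixed-radix notation as $(i_{J+1},\ldots,i_1)$,
where the digit $i_j$ has radix $b_j$ for $j \le J$ and the leading digit
$i_{J+1}$ has radix $m/\ell_J$. Let $s_j$ be the shift of the level-$j$ segment
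that contains $i$. Then $h_c(i)$ is the number with the digits
\[ (i_{J+1},\ i_J+s_J,\ \ldots,\ i_1+s_1) \enspace , \]
where now the $j$-th digit has radix $b_j+2^j$ for $j \le J$. We note three
properties:
\begin{itemize}
\item
$0 \le h_c(i) < m\prod_{j \ge 1}(1+j^{-2}) = m\sinh(\pi)/\pi < 4m$.
\item
$h_c$ is strictly increasing. Indeed, $s_j$ depends only on the digits of $i$
above position $j$. So if $i$ and $i'$ first differ at position $j$, their
images first differ at position $j$ too, and in the same direction.
\item
$h_c(i)=h_{c'}(i)$ holds if and only if $c$ and $c'$ assign the same shifts to
all segments that contain $i$.
\end{itemize}
We denote by $\agr(c,c')$ the fraction of $i \in I$ with $h_c(i)=h_{c'}(i)$.
The following tail bound is proved in the appendix.

\begin{description}
\item[Fact 1:]
Let $3 \le j \le J$. Fix the shifts of $c$, and choose the shifts of $c'$ on
the levels $2,\ldots,j$ independently and uniformly. Let $Y$ be the number of
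$i \in I$ such that, on each of these levels, $c$ and $c'$ assign the same
shift to the segment containing $i$. Then
$\Pr[Y \ge \ve_j m] \le 2^{-\gamma_j n}$.
\end{description}

The \emph{length} of a path $c_1,\ldots,c_t$ of concepts is
$\sum_{i<t}\Delta(c_i,c_{i+1})$.

\begin{lemma} \label{lem:fingerprints}
The shifts can be chosen such that the following holds for all $c \in 2^X$.
\begin{itemize}
\item[(a)]
If $0<\Delta(c,c') \le \rho_*$, then $\agr(c,c') \le 3/4$.
\item[(b)]
Let $3 \le j \le J$. If $c_1,\ldots,c_{t_j}$ are distinct concepts, different
from $c$, with $\agr(c,c_i) \ge \ve_j$ for all $i$, then the path
$c_1,\ldots,c_{t_j}$ has length greater than $\rho_j t_j$.
\end{itemize}
\end{lemma}

\begin{proof}
Level $1$ has $m/2$ segments, and each of them gets a one-bit shift. Let the
vector of these shifts be $Mc$, where $M$ is a uniformly random
$(m/2) \times n$ matrix over $\F_2$. For a fixed $v \neq 0$, the vector $Mv$ is
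uniformly distributed. By Hoeffding's inequality, more than $3/4$ of its
entries vanish with probability at most $e^{-m/16} \le e^{-n/256}$. At most
$2^{n/256}$ vectors $v$ have weight at most $\rho_* n$. Hence (a) fails with
probability $o(1)$.

The shifts of $c$ on the other levels take $\sum_{j \ge 2} jm/\ell_j \le n$
bits. Identify $2^X$ with the field $\F_{2^n}$ and read these bits from $Q(c)$,
where $Q$ is a uniformly random polynomial of degree at most $48n$. For any
$48n+1$ concepts, these shifts are then independent and uniform.

Fix $j$ and write $t=t_j=48 \cdot 2^j\ell_j \le 48n$. Let $c,c_1,\ldots,c_t$ be
distinct. The variable $Y$ from Fact~1 is at least $m \cdot \agr(c,c')$.
Conditioning on the shifts of $c$, we see that $\agr(c,c_i) \ge \ve_j$ holds
for all $i$ with probability at most $2^{-\gamma_j nt}$. A path of length at
most $\rho_j t$ is determined by $c_1$ and by the concatenation of the vectors
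$c_i \oplus c_{i+1}$. After padding with zeros, the latter is a string of $tn$
bits and of weight at most $\rho_j tn$. Summing over $c$ and over all such
paths, we find that (b) fails for $j$ with probability at most
\[
2^{2n} \cdot 2^{H(\rho_j)tn} \cdot 2^{-\gamma_j nt}
= 2^{2n-\gamma_j nt/2} = 2^{-n} \enspace .
\]
So (a) and (b) both hold with probability $1-o(1)$.
\end{proof}

From now on, we fix shifts with these properties. No class has been involved
in their choice.

\subsection{Fingerprints within a Class} \label{subsec:few}

\begin{lemma} \label{lem:few}
Let $\VCD(C) \le d$ and $c \in C$. Set $D=d+\frac12$ and
$N_j=(360/\rho_j)^D$. Let $3 \le r \le J$. Then fewer than $N_r$ concepts
$c' \in C\sm\{c\}$ satisfy $\agr(c,c') \ge \ve_r$. Moreover, for all $k \ge 1$,
\begin{equation} \label{eq:moment}
\sum_{c' \in C:\ \agr(c,c')<\ve_r} \agr(c,c')^k \ \le\
\sum_{j \ge r} N_{j+1}\,\ve_j^k \enspace .
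\end{equation}
\end{lemma}

\begin{proof}
We first show that any $N$ members of $C$ can be arranged in a path of length
at most $180N^{1-1/D}$. List them such that each concept is as far as possible
from the set of its predecessors. For $i \ge 2$, let $\delta_i$ be this
distance for the $i$-th concept. The $\delta_i$ are non-increasing, so the
first $i$ concepts have pairwise distance at least $\delta_i$.
Theorem~\ref{th:haussler} yields $\delta_i \le 30\,i^{-1/D}$. Joining each
concept to its nearest predecessor gives a spanning tree of total length at
most
\[
30\int_0^N x^{-1/D}\,dx \le 90N^{1-1/D} \enspace ,
\]
where we used $D \ge 3/2$. By the triangle inequality, the path that lists the
vertices in depth-first order is at most twice as long.

Assume now that $N \ge N_r$ concepts $c' \in C\sm\{c\}$ satisfy
$\agr(c,c') \ge \ve_r$, and arrange them in such a path. Since
$\rho_r \le H(\rho_r) = \gamma_r/2$, we have $N \ge t_r$. The path therefore
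contains at least $N/(2t_r)$ disjoint subpaths with $t_r$ concepts each. One of
them has length at most $360\,t_r N^{-1/D} \le \rho_r t_r$. This contradicts
Lemma~\ref{lem:fingerprints}(b), and the first assertion follows.

For $r \le j<J$, the concepts with $\ve_{j+1} \le \agr(c,c')<\ve_j$ thus
contribute at most $N_{j+1}\ve_j^k$ to the left-hand side
of~(\ref{eq:moment}). The concepts with $\agr(c,c')<\ve_J$ contribute at most
$|C|\ve_J^k$. By the choice of $J$, we have
$n<2^{J+1}\ell_{J+1} \le 1/\rho_{J+1}$. Hence
$|C| \le (30n)^d \le N_{J+1}$, again by Theorem~\ref{th:haussler}.
\end{proof}

\section{One Learner for All Concept Classes} \label{sec:upper}

We can now state the main result of this paper.

\begin{theorem} \label{th:main}
There are an absolute constant $K$ and a function $n_0$ such that each domain
$X$ of size $n$ admits a class-independent MLE-learner $L^*$ with the following
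properties, for all $d \ge 1$ and all sampling modes $(\alpha,\beta)$.
\begin{enumerate}
\item
If $n \ge n_0(d)$, then $\MAPTD_{L^*}^{\alpha,\beta}(C) \le 2d+3$ for each
class $C$ with $\VCD(C) \le d$.
\item
For each $c \in 2^X$ and $0<\delta \le 1/2$, there is a random sample $S$ of
length at most $K(d+\log(1/\delta))$ such that, for each class $C \ni c$ with
$\VCD(C) \le d$,
\[ \Pr[\mbox{$S$ teaches $c$ within $C$}] \ge 1-\delta \enspace . \]
\end{enumerate}
In particular, $\MAPTD_{L^*}^{\alpha,\beta}(C) \le 2K \cdot \VCD(C)$ for all
$n$ and all classes $C \seq 2^X$.
\end{theorem}

All distributions $p_c$ of $L^*$ will have full support. The sample that lists
all of $X$ then teaches every concept within every class. This settles the
theorem, with uniform $p_c$, when $n$ is below an absolute constant. We may
therefore assume that $n$ is large.

\subsection{The Parameters of the Learner} \label{subsec:parameters}

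The next fact is a discrete version of Young's inequality, and it is the reason
for using monotone fingerprints. Its proof is given in the appendix.

\begin{description}
\item[Fact 2:]
Let $h:I \to \{0,\ldots,4m-1\}$ be strictly increasing. Then there are
functions $f$ on $I$ and $g$ on $\{0,\ldots,4m-1\}$, with integer values
between $0$ and $8m^2$, such that
\[
f(i)+g(a) = 2ia \ \mbox{ if } a=h(i) \quad\mbox{and}\quad
f(i)+g(a) \ge 2ia+1 \ \mbox{ if } a \neq h(i) \enspace .
\]
\end{description}

Let $f_c,g_c$ be the functions associated with $h_c$. We also fix vectors
$\xi_i \in \{-1,1\}^X$, $i \in I$, such that each assignment of signs to at
most $\frac12\log n$ instances is realized by some $\xi_i$. Uniformly random
vectors fail to have this property with probability at most
$(2n)^{\log n}e^{-m/\sqrt{n}}=o(1)$.

Reserve one instance $x_0$. Group the others into
$\lfloor (n-1)/2 \rfloor \ge 6m$ pairs, called \emph{twin pairs}. From $6m$ of
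these pairs, select one member each, and name the selected instances $u_i$ and
$y_i$ for $i \in I$, and $v_a$ for $0 \le a<4m$. We define \emph{weights} by
\[
w_c(u_i)=-f_c(i)\ ,\quad w_c(v_a)=-g_c(a)\ ,\quad
w_c(y_i)=\sum_{x=1}^n 4^{-x}\,\xi_i(x)\,c(x) \enspace .
\]
The twin of a selected instance $x$ gets the weight $-w_c(x)$, and all other
instances get the weight $0$. Each weight is a multiple of $4^{-n}$ and has
absolute value at most $n^2$. We write $w_c(S)$ for the total weight of a
sample $S$. The learner $L^*$ has uniform priors and the likelihoods
\begin{equation} \label{eq:likelihoods}
p_c(x)=\mu\, e^{w_c(x)} \ \mbox{ for } x \neq x_0\ ,\quad\mbox{where }
\mu=\frac{4^{-n}e^{-n^2}}{4n^2} \enspace .
\end{equation}
The remaining probability mass is given to $x_0$.

\begin{lemma} \label{lem:weights}
Let $c \in C$, and let $S$ be a repetition-free sample that avoids $x_0$.
Suppose that $w_c(S)>w_{c'}(S)$ for each $c' \in C\sm\{c\}$ which agrees with
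$c$ on $S$. Then $S$ teaches $c$ within $C$ in each sampling mode.
\end{lemma}

\begin{proof}
Under each concept, $X\sm\{x_0\}$ has mass at most $4^{-n}/(4n)$. The product
of the denominators in~(\ref{eq:modes}) is therefore at most $1$ and at least
$1-4^{-n}/4>\exp(-4^{-n})$. Let $\kappa=\mu^{|S|}$ in the ordered modes and
$\kappa=|S|!\,\mu^{|S|}$ in the unordered ones. The inequality
$w_c(S)>w_{c'}(S)$ implies $w_c(S) \ge w_{c'}(S)+4^{-n}$, and hence
\[
P^{\alpha,\beta}(S|p_{c'}) < \kappa\,\exp(w_{c'}(S)+4^{-n})
\le \kappa\,\exp(w_c(S)) \le P^{\alpha,\beta}(S|p_c) \enspace . \qedhere
\]
\end{proof}

\subsection{The Teachers} \label{subsec:teachers}

Let $c$ be the target and $c' \neq c$. The teachers compose their samples from
three kinds of pieces, which contribute to $w_c(S)-w_{c'}(S)$ as follows.
\begin{description}
\item[Test pairs:]
The test pair for $i \in I$ is $\{u_i,v_{h_c(i)}\}$. By Fact~2, it contributes
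$0$ if $h_{c'}(i)=h_c(i)$, and at least $1$ otherwise. Different test pairs are
disjoint because $h_c$ is injective.
\item[Twin pairs:]
A twin pair contributes $0$. It allows the teacher to show a label without
disturbing the weights.
\item[Tie-breakers:]
The contribution of $y_i$ has absolute value at most $1/3$. Let $x$ be the
smallest instance on which $c$ and $c'$ differ. If $\xi_i(x)=2c(x)-1$, the
contribution is at least $4^{-x}-\sum_{x'>x}4^{-x'}>0$.
\end{description}

\begin{proof}[Proof of Theorem~\ref{th:main}]
We use the notation of Lemma~\ref{lem:few} and begin with the first assertion.
For fixed $d$, it follows from~(\ref{eq:asymptotics}) and $D=d+\frac12$ that
\[ N_{j+1}\,\ve_j^{d+1}=2^{-(1/4+o(1))j^2} \enspace . \]
Hence there is some $r=r(d) \ge 3$ with $\sum_{j \ge r}N_{j+1}\ve_j^{d+1}<1$.
Choose $n_0(d)$ such that $J \ge r$ and $N_r \le \frac12\log n$ for all
$n \ge n_0(d)$.

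Let $c \in C$. Call $c' \in C\sm\{c\}$ \emph{weak} if $\agr(c,c')<\ve_r$, and
\emph{strong} otherwise. Draw $d+1$ indices from $I$ independently and
uniformly. By~(\ref{eq:moment}), the expected number of weak concepts whose
fingerprint agrees with $h_c$ on all of them is less than $1$. So there is a
set $I_0$ of at most $d+1$ indices on which each weak fingerprint differs from
$h_c$. There are at most $\frac12\log n$ strong concepts. For each of them,
take the smallest instance $x$ on which it differs from $c$. Some $\xi_{i^*}$
satisfies $\xi_{i^*}(x)=2c(x)-1$ for all these instances.

Let $S$ consist of $y_{i^*}$ and the test pairs for $I_0$. Then $|S| \le 2d+3$.
If $c'$ is weak, then $w_c(S)-w_{c'}(S) \ge 1-1/3$. If $c'$ is strong, then the
test pairs contribute at least $0$ and $y_{i^*}$ contributes a positive amount.
By Lemma~\ref{lem:weights}, $S$ teaches $c$ within $C$.

We turn to the second assertion. By~(\ref{eq:asymptotics}), and because
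$\ve_j \le 1/2$ for $j \ge 3$, there is an absolute constant $A$ with
$360/\rho_{j+1} \le \ve_j^{-A}$ for all $j \ge 3$. Set
\[
k=\left\lceil \frac{2}{\rho_*}\Bigl(AD+2+\log\frac1\delta\Bigr) \right\rceil
= O\bigl(d+\log(1/\delta)\bigr) \enspace .
\]
If $\rho_* n<8k+4$, then $n=O(k)$ and the teacher shows all of $X$. Otherwise,
the teacher proceeds as follows, without reference to $C$:
\begin{enumerate}
\item
Draw $k$ indices from $I$ independently and uniformly, and take their test
pairs.
\item
Draw $k$ twin pairs independently and uniformly from those which are disjoint
from the chosen test pairs.
\end{enumerate}
Pairs that are drawn more than once are included only once. The resulting
sample $S$ is repetition-free and has length at most $4k$. We say that
$c' \in C\sm\{c\}$ \emph{survives} if it agrees with $c$ on $S$ and $h_{c'}$
agrees with $h_c$ on the $k$ indices. If no concept survives, then $S$ teaches
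$c$ by Lemma~\ref{lem:weights}. We distinguish three cases.
\begin{description}
\item[Case 1:] $\agr(c,c')<\ve_3=1/2$. \\
By~(\ref{eq:moment}) and $\ve_j \le 2^{2-j}$, the expected number of survivors
of this kind is at most $\sum_{j \ge 3}\ve_j^{k-AD} \le 2^{1+AD-k}$.
\item[Case 2:] $\agr(c,c') \ge 1/2$ and $\Delta(c,c') \le \rho_*$. \\
By Lemma~\ref{lem:fingerprints}(a), $c'$ survives with probability at most
$(3/4)^k$.
\item[Case 3:] $\agr(c,c') \ge 1/2$ and $\Delta(c,c')>\rho_*$. \\
At most $4k+2 \le \rho_* n/2$ instances lie outside the twin pairs that are
available in Step~2. So at least $\rho_* n/4$ of these pairs, out of at most
$n/2$, contain an instance on which $c$ and $c'$ differ. Hence $c'$ survives
with probability at most $(1-\rho_*/2)^k$.
\end{description}
By Lemma~\ref{lem:few}, Cases~2 and~3 together concern fewer than
$N_3 \le N_4 \le 2^{AD}$ concepts. Since $3/4 \le 1-\rho_*/2$, the expected
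number of survivors is at most $3 \cdot 2^{AD}(1-\rho_*/2)^k \le \delta$.
\end{proof}

The scale of the weights can be varied in both directions.

\begin{remark} \label{rem:scale}
Replace $w_c$ in~(\ref{eq:likelihoods}) by $\theta w_c$ for some $\theta>0$.
\begin{enumerate}
\item
Let $\theta>1$ and $\mu=4^{-n}e^{-\theta n^2}/(4n^2)$. The proof of
Lemma~\ref{lem:weights} then gives a likelihood ratio of at least
$\exp((\theta-1)4^{-n})$. Thus, for any prescribed positive priors on $2^X$,
a large $\theta$ makes the same samples work, and it brings the a-posteriori
probability of the target as close to $1$ as desired.
\item
For sampling with replacement, there are no denominators, and
Lemma~\ref{lem:weights} holds for $\mu=1/n$ and all sufficiently small
$\theta$. In these modes, Theorem~\ref{th:main} therefore holds with
likelihoods that are arbitrarily close to uniform.
\end{enumerate}
\end{remark}

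The proof of the first assertion of Theorem~\ref{th:main} never uses the labels
of the sample. Hence class-independence, even together with nearly uniform
likelihoods, does not force a teacher to present examples that illustrate the
target. Some coding is in fact unavoidable: by~\cite{HS2026,BCIM2026}, no model
with a bound of $O(d)$ for all classes can satisfy the condition of Goldman and
Mathias.

\subsection{Computational Considerations} \label{subsec:computation}

The learner $L^*$ is specified by $M$, $Q$, the vectors $\xi_i$ and a
representation of $\F_{2^n}$. These take $O(n^2)$ bits, and we have seen that
a random choice of $M$, $Q$ and the $\xi_i$ is suitable with probability
$1-o(1)$. Given these bits and $c$, the fingerprint $h_c$ and the weights $w_c$
can be computed in time polynomial in $n$, because the proof of Fact~2 gives
explicit formulas for $f_c$ and $g_c$. The randomized teacher needs only $h_c$
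and $k$. Its running time therefore does not depend on $|C|$, unlike that of
the matching algorithm in~\cite{ST2024}. The learner still has to maximize
over~$C$.

\section{Lower Bounds for Class-Independent Learners} \label{sec:lower}

In Section~\ref{subsec:factor-two}, we show that the bound $2d+3$ is optimal up
to the additive term. In Section~\ref{subsec:class-by-class}, we compare
class-independent and tailored learners on individual classes. In
Section~\ref{subsec:iid}, we consider independent examples.

\subsection{The Factor of Two} \label{subsec:factor-two}

The proof of the following theorem does not use the form of the score function.
It applies to any learner who ranks the consistent concepts in a way that
depends on the sample but not on the class.

\begin{theorem} \label{th:factor-two}
Let $d \ge 1$ and let $n$ be sufficiently large in terms of $d$. For each
class-independent MAP-learner $L$ and each mode $(\alpha,\beta)$, there is a
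class $C$ with $\VCD(C) \le d$ and $\MAPTD_L^{\alpha,\beta}(C) \ge 2d$.
\end{theorem}

\begin{proof}
Let $\cS$ be the set of samples of length at most $2d-1$, so that
$|\cS| \le 2n^{2d-1}$. We use the polynomial designs known from~\cite{NW1994}.
Set $b=\lceil 4d\log n \rceil$ and choose a prime $q$ with
$n/(4b) \le q \le n/b$. Fix $E \seq \F_q$ of size $b$ and identify
$E \times \F_q$ with a subset of $X$. A \emph{block} is the graph over $E$ of a
polynomial of degree less than $d$. There are $N=q^d$ blocks, each of size $b$.
Two blocks share at most $d-1$ instances, and an instance lies in at most $N/q$
blocks.

\begin{description}
\item[Claim:]
Suppose that $C$ consists of a concept $c$ and, for each block $B$, of at most
one concept $c_B$ that agrees with $c$ outside $B$. Then $\VCD(C) \le d$.
\item[Proof of the Claim:]
Assume that a set $Y$ of size $d+1$ is shattered. Then some $c_B$ differs from
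$c$ on all of $Y$, and some other $c_{B'}$ differs from $c$ on exactly $d$
instances of $Y$. This gives $|B \cap B'| \ge d$, a contradiction.
\end{description}

It suffices to find a class of this form in which every $S \in \cS$ is spoiled
for the target $c$. Divide the blocks into two families $\cB_1,\cB_2$ of size
at least $\lfloor N/2 \rfloor$, and set $r=\lfloor N/4 \rfloor$. A sample in
$\cS$ meets at most $2dN/q$ blocks. For large $n$, it is therefore disjoint
from at least $r$ blocks of each family. Since $r$ is of order $(n/\log n)^d$,
we also have
\[ r^2 \ge 4|\cS| \quad\mbox{and}\quad 2^b \ge n^{4d} \ge \max\{r^2,\,4N|\cS|\}
\enspace . \]

In Stage 1, we spoil all but a few samples by random concepts. Choose
$c \in 2^X$ uniformly. Independently for each $B \in \cB_1$, obtain $c_B$ from
$c$ by redrawing the labels on $B$ uniformly. Fix $S \in \cS$ and blocks
$B_1,\ldots,B_r \in \cB_1$ that are disjoint from $S$. Set
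\[ \pi_i = \Pr[\,\sigma(S,c_{B_i})<\sigma(S,c) \mid c\,] \enspace . \]
Then $\E[\pi_i^r]$ is the probability that $c$ has a strictly larger score than
each of $r$ independent redrawings on $B_i$. These $r+1$ concepts are
exchangeable, so $\E[\pi_i^r] \le 1/(r+1)$. By the inequality of arithmetic and
geometric means, $\E[\pi_1 \cdots \pi_r] \le 1/(r+1)$. If no $c_{B_i}$ spoils
$S$, then either all of them have a smaller score than $c$ or one of them
equals $c$. This has probability at most $1/(r+1)+r2^{-b} \le 2/r$. The
expected number of unspoiled samples is thus at most $2|\cS|/r \le r/2$. With
probability at least $1/2$, at most $r$ samples remain unspoiled.

In Stage 2, we deal with the remaining samples one by one. Fix $S$ and a block
$B$. The probability that $c$ is the unique maximizer of $\sigma(S,\cdot)$ among
the $2^b$ concepts which agree with $c$ outside $B$ is at most $2^{-b}$. With
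probability at least $3/4$, this happens for no pair $(S,B)$. Fix an outcome
with this property for which at most $r$ samples remain after Stage~1. Assign
distinct blocks $B \in \cB_2$ to the remaining samples, each block being
disjoint from its sample. This can be done greedily, because each sample has at
least $r$ candidates. For each assigned block $B$, some concept $c_B$ that
agrees with $c$ outside $B$ spoils the corresponding sample. Together with $c$
and the concepts from Stage~1, these concepts form the desired class.
\end{proof}

\begin{corollary}
The relations~(\ref{eq:minmax}) hold in each sampling mode when $n$ is
sufficiently large in terms of $d$. Here $L$ may range over the
class-independent MAP-learners or over the class-independent MLE-learners.
\end{corollary}

\begin{proof}
The two inequalities are Theorems~\ref{th:factor-two} and~\ref{th:main}. Each
MAP- or MLE-learner for $C$ extends to one for $2^X$. So the max-min value is
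at most $d$ by~(\ref{eq:tailored}). It is at least $d$ because the sets of size
at most $d$ form a class with more than $\binom{n}{d}$ concepts, while there
are only $O(n^{d-1})$ labeled samples of length less than $d$.
\end{proof}

\subsection{A Class-by-Class Comparison} \label{subsec:class-by-class}

There are at most $(2n+1)^k$ labeled samples of length at most $k$. Hence
\[ \VCD(C) \le \log|C| \le \MAPTD^{\alpha,\beta}(C) \cdot \log(2n+1) \enspace , \]
and $L^*$ is within a factor $O(\log n)$ of the best tailored learner on every
class. We show next that this is optimal up to a factor of order $\log\log n$.
We use Warren's theorem in the following form~\cite{W1968,A1995}: $M$ real
polynomials of degree at most $g$ in $v$ variables, where $M,g,v \ge 1$, realize
at most $(8egM)^v$ sign vectors in $\{-,0,+\}^M$.

\begin{theorem} \label{th:class-by-class}
For each class-independent MAP-learner $L$ and each mode $(\alpha,\beta)$,
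there is a class $C$ with $|C| \le n$ and $\MLETD^{\alpha,\beta}(C)=1$ such that
$\MAPTD_L^{\alpha,\beta}(C)=\Omega(\log n/\log\log n)$.
\end{theorem}

\begin{proof}
If $|C| \le n$, then the distributions $p_c$ of a tailored learner can be
concentrated on distinct instances. So $|C| \le n$ implies
$\MLETD^{\alpha,\beta}(C)=1$.

Let $n$ be large. Set $l=\log n$, $k=\lfloor l/(16\log l) \rfloor$ and
$s=\lceil l^2 \rceil$. All samples in this proof have length at most $k$. There
are at most $2n^k=2^{o(s)}$ of them. Cut $X$ into $\lceil l^7 \rceil$ parts of
almost equal size, and call a union of $k$ parts a \emph{region}. There are at
most $l^{8k} \le \sqrt{n}$ regions, each has size $O(n/l^6)$, and each sample
lies in a region.

For each region $U$, we define partitions $\Pi_0,\ldots,\Pi_s$ of $2^X$. In
$\Pi_0$, the concepts are grouped by their labels on $U$ and by the size of the
support of $p_c$. For a cell $F$ of $\Pi_i$ and a sample $S$ in $U$, let
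$\nu(S,F)$ be a median of the scores $\sigma(S,c)$ with $c \in F$. Call
$c \in F$ \emph{high for $S$ in round $i$} if $\sigma(S,c)>\nu(S,F)$. We obtain
$\Pi_{i+1}$ by splitting each cell of $\Pi_i$ according to the set of samples
for which its members are high.

On a fixed cell, $\sigma(S,c)$ is a quotient of polynomials in the $|U|+1$
variables $P(c)$ and $p_c(x)$, $x \in U$. The degrees are at most
$2^k+k+1 \le n$, and the denominator is positive. Indeed, if $\beta=\ol{R}$ and
the supports have size at least $|S|$, we can use the common denominator
$\prod_{V}(1-p_c(V))$, where $V$ ranges over the proper subsets of $S$. In all
other cases, the score is a polynomial. By Warren's theorem, a cell splits into
at most $(16e\,n^{k+1})^{|U|+1}$ parts. Therefore
\[ \log|\Pi_s| = O(s\,l^2\,|U|) = o(n) \enspace . \]

Choose $c \in 2^X$ uniformly. Its cell in $\Pi_s$ has fewer than $4$ members
with probability at most $3|\Pi_s|2^{-n}$. Given its cell in $\Pi_i$, which
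determines the outcomes of the earlier rounds, $c$ is high for $S$ in round $i$
with probability at most $1/2$. So it is high for $S$ in all rounds
$0,\ldots,s-1$ with probability at most $2^{-s}$. By a union bound over all
regions and samples, we can fix a target $c$ for which none of these events
occurs.

Consider the at most $s\sqrt{n}$ cells that contain $c$, one for each region
and round. Let $S$ be a sample. Take a region that contains $S$ and a round in
which $c$ is not high for $S$. All members of the corresponding cell agree with
$c$ on $S$, and at least half of them have a score of at least $\sigma(S,c)$.
The cell has at least $4$ members, so at least a quarter of them spoil $S$. Now
draw $s$ concepts independently and uniformly from each of the cells. Some
sample remains unspoiled with probability at most $2n^k(3/4)^s<1$. Hence there
is a class of size at most $1+s^2\sqrt{n} \le n$ within which no sample of
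length at most $k$ teaches $c$.
\end{proof}

\subsection{Teaching versus Independent Sampling} \label{subsec:iid}

The randomized teacher from Section~\ref{subsec:teachers} draws its examples in
pairs. The following result shows that some dependence between the examples is
necessary.

\begin{theorem} \label{th:iid}
For each family $(p_c)_{c \in 2^X}$ of distributions on $X$, there is a class
$C$ of VC-dimension $1$ with the following property. If some rule recovers each
$c \in C$ with probability at least $1/2$ from $k$ examples $(x,c(x))$, where
the instances are drawn independently from $p_c$, then $k=\Omega(\log\log n)$.
\end{theorem}

\begin{proof}
Let $n$ be large. For a number $T \ge 2$, write $p_c=\bar p_c+r_c$, where
$\bar p_c(x)$ is $p_c(x)$ rounded down to a multiple of $T^2/n$. With
$\log^+ z=\log\max\{z,1\}$, set
\[ \psi_T(c)=\sum_{x \in X} r_c(x)\log^+(n\,r_c(x)) \enspace . \]
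We first find a value of $T$ for which $\psi_T$ is small. Let $T_j=2^{2^j}$.
For $y=np_c(x)$, we have $nr_c(x) \le \min\{y,T^2\}$. Moreover,
\[
\sum_{j:\,T_j^2 \le y}\frac{T_j^2\log T_j^2}{\log T_j} +
\sum_{j:\,T_j^2>y}\frac{y\log^+y}{\log T_j} \le 4y+4y \enspace .
\]
Dividing by $n$ and summing over $x$ gives
$\sum_j\psi_{T_j}(c)/\log T_j \le 8$ for each $c$. Let
$\Lambda=\Theta(\log\log n)$ be the largest $j$ with $T_j^3 \le n$. Then there
is some $T=T_j$ with $\Lambda/2 \le j \le \Lambda$ such that the average of
$\psi_T$ over $2^X$ is at most $(16/\Lambda)\log T$. We fix this $T$ and note
that $\log T \ge 2^{\Lambda/2} \ge \Lambda$.

Cut $X$ into parts $X_1,\ldots,X_T$ of almost equal size. Call $c$ and $c'$
\emph{$i$-equivalent} if $\bar p_c=\bar p_{c'}$ and if they agree outside
$X_i$. The number of possible functions $\bar p_c$ is at most
$\binom{n+\lfloor n/T^2 \rfloor}{n}=2^{O(n\log T/T^2)}$. Hence there are at
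most $2^{n-n/(2T)}$ equivalence classes for each $i$. Choose $c \in 2^X$
uniformly, and choose $c_i$ uniformly among the concepts that are
$i$-equivalent to $c$. Then each $c_i$ is uniform on $2^X$, and
$\Pr[c_i=c] \le 2^{-n/(2T)}$. By Markov's inequality and a union bound, there
is an outcome with
\[
c_i \neq c \ \mbox{ for all } i \quad\mbox{and}\quad
\frac1T\sum_{i=1}^T\psi_T(c_i) \le \frac{32\log T}{\Lambda} \enspace .
\]
The concepts $c_i$ differ from $c$ on disjoint non-empty sets. Thus
$C=\{c_1,\ldots,c_T\}$ has $T$ members and VC-dimension $1$.

All $r_{c_i}$ have the same total mass $\tau$. Consider the distribution
$q=\bar p_c+\tau/n$. By the log-sum inequality, the Kullback-Leibler divergence
of $p_{c_i}$ from $q$ is at most
$\psi_T(c_i)+\tau\log(1/\tau) \le \psi_T(c_i)+1$. Let the target be uniform on
$C$. The mutual information between the target and one instance is at most the
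average of these divergences, and the label adds at most one bit. The examples
are independent given the target. Fano's inequality therefore yields
\[
\frac12\log T-1 \le k\left(\frac{32\log T}{\Lambda}+2\right)
\le \frac{34\,k\log T}{\Lambda} \enspace ,
\]
so that $k=\Omega(\Lambda)$.
\end{proof}

\paragraph{Open Problems and Future Work.}
Which of the values $2d,\ldots,2d+3$ is the correct one in~(\ref{eq:minmax})?
Our proof gives a large constant $K$ and a rapidly growing function $n_0$. Do
$(2+o(1))d$ examples suffice on all domains? Finally, one may allow the
parameters to depend on $C$ but require them to be invariant under the
automorphisms of $C$. Do $O(d)$ examples suffice under this restriction?

\appendix

\section{Proof of Facts 1 and 2}

\begin{proof}[Proof of Fact 1]
For a segment of level $r \le j$, let $Y_r$ be the number of its elements $i$
such that, on each of the levels $2,\ldots,r$, the two concepts assign the same
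shift to the segment containing $i$. Then $Y_1=2$. For $r \ge 2$, the variable
$Y_r$ is the sum of $b_r$ independent copies of $Y_{r-1}$, multiplied by an
independent Bernoulli variable with mean $2^{-r}$. Set
\[
G_r=2^r(r!)^2\ ,\quad \lambda=\frac{1}{2^jG_j} \quad\mbox{and}\quad
\phi_r=\E[e^{\lambda Y_r}]-1 \enspace .
\]
We show by induction that $\phi_r \le 2\lambda G_r$ for $r \le j$, using
$e^z-1 \le 2z$ for $0 \le z \le 1$. First,
$\phi_1=e^{2\lambda}-1 \le 2\lambda G_1$. For $r \ge 2$, the induction
hypothesis gives $b_r\phi_{r-1} \le 2^r\lambda G_r \le 1$. Hence
\[
\phi_r=2^{-r}\left((1+\phi_{r-1})^{b_r}-1\right)
\le 2^{-r} \cdot 2b_r\phi_{r-1} \le 2\lambda G_r \enspace .
\]
The variable $Y$ is the sum of $m/\ell_j$ independent copies of $Y_j$, and
$G_j/\ell_j=\ve_j/4$. Therefore
$\E[e^{\lambda Y}] \le \exp(\phi_j m/\ell_j) \le \exp(\lambda\ve_j m/2)$.
Markov's inequality gives $\Pr[Y \ge \ve_j m] \le \exp(-\lambda\ve_j m/2)$.
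Finally, $\lambda\ve_j=4/(2^j\ell_j)=32\gamma_j$ and $m \ge n/16$, so that
$\lambda\ve_j m/2 \ge \gamma_j n$.
\end{proof}

\begin{proof}[Proof of Fact 2]
Set $f(0)=0$ and $f(i+1)=f(i)+h(i)+h(i+1)$. Let $F_a(i)=2ia-f(i)$ and
\[
g(a)=\left\{ \begin{array}{ll}
\max_{i \in I}F_a(i) & \mbox{if $a$ is in the image of $h$} \\
1+\max_{i \in I}F_a(i) & \mbox{otherwise}
\end{array} \right. \enspace .
\]
Both functions have integer values between $0$ and $8m^2$. If $a$ is not in the
image of $h$, the assertion is immediate. Suppose that $a=h(i^*)$. Since $h$ is
strictly increasing, the increment
\[ F_a(i+1)-F_a(i)=2h(i^*)-h(i)-h(i+1) \]
is at least $1$ for $i<i^*$ and at most $-1$ for $i \ge i^*$. Hence
$F_a(i^*)=g(a)$, and $F_a(i) \le g(a)-1$ for all $i \neq i^*$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{A1995}
N.~Alon. Tools from higher algebra. In \emph{Handbook of Combinatorics},
Elsevier, 1995.

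\bibitem{BCIM2026}
F.~Benevides, A.~da Cunha, A.~Ibiapina, and R.~Fernandes Moura. Quadratic lower
bounds for recursive teaching, no-clash teaching and stable sample compression.
arXiv:2612.21318, 2026.

\bibitem{BJ2019}
M.~Braverman and B.~Juba. The price of uncertain priors in source coding.
\emph{IEEE Transactions on Information Theory}, 65(2), 2019.

\bibitem{BLM2000}
H.~Buhrman, S.~Laplante, and P.~B.~Miltersen. New bounds for the language
compression problem. In \emph{IEEE Conference on Computational Complexity},
2000.

\bibitem{CW1989}
B.~Chazelle and E.~Welzl. Quasi-optimal range searching in spaces of finite
VC-dimension. \emph{Discrete \& Computational Geometry}, 4:467--489, 1989.

\bibitem{DHPZ2019}
S.~Dasgupta, D.~Hsu, S.~Poulis, and X.~Zhu. Teaching a black-box learner. In
\emph{ICML}, 2019.

\bibitem{FHT2022}
C.~Ferri, J.~Hern\'andez-Orallo, and J.~A.~Telle. Non-cheating teaching
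revisited: A new probabilistic machine teaching model. In \emph{IJCAI}, pages
2973--2979, 2022.

\bibitem{GM1996}
S.~A.~Goldman and H.~D.~Mathias. Teaching a smarter learner. \emph{Journal of
Computer and System Sciences}, 52(2):255--267, 1996.

\bibitem{HS2026}
S.~Hanneke and A.~Shaeiri. Refuting the RTD, NCTD, and stable sample
compression conjectures. arXiv:2612.23478, 2026.

\bibitem{H1995}
D.~Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with
bounded Vapnik-Chervonenkis dimension. \emph{Journal of Combinatorial Theory,
Series A}, 69(2):217--232, 1995.

\bibitem{HWLW2017}
L.~Hu, R.~Wu, T.~Li, and L.~Wang. Quadratic upper bound for recursive teaching
dimension of finite VC classes. In \emph{COLT}, pages 1147--1156, 2017.

\bibitem{JKKS2011}
B.~Juba, A.~T.~Kalai, S.~Khanna, and M.~Sudan. Compression without a common
prior: An information-theoretic justification for ambiguity in language. In
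\emph{Innovations in Computer Science}, 2011.

\bibitem{KSZ2019}
D.~Kirkpatrick, H.~U.~Simon, and S.~Zilles. Optimal collusion-free teaching. In
\emph{ALT}, pages 506--528, 2019.

\bibitem{MSSZ2022}
F.~Mansouri, H.~U.~Simon, A.~Singla, and S.~Zilles. On batch teaching with
sample complexity bounded by VCD. In \emph{NeurIPS}, 2022.

\bibitem{NW1994}
N.~Nisan and A.~Wigderson. Hardness vs randomness. \emph{Journal of Computer
and System Sciences}, 49(2):149--167, 1994.

\bibitem{ST2024}
H.~U.~Simon and J.~A.~Telle. MAP- and MLE-based teaching. \emph{Journal of
Machine Learning Research}, 25(96), 2024. arXiv:2307.05252.

\bibitem{ST2025}
H.~U.~Simon and J.~A.~Telle. The hierarchy of saturating matching numbers.
arXiv:2503.14061, 2025.

\bibitem{W1968}
H.~E.~Warren. Lower bounds for approximation by nonlinear manifolds.
\emph{Transactions of the American Mathematical Society}, 133:167--178, 1968.

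\end{thebibliography}

\end{document}
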